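# A sharp criterion and optimal complexity for a delayed two-step Newton method under the γ- and center-γ-conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider an operator between real Banach spaces whose first Newton step has length at most $\beta$ and which satisfies a $\gamma$-condition and a center-$\gamma_0$-condition. Put $\alpha=\beta\gamma$ and $\lambda=\gamma_0/\gamma\le1$. We find the exact threshold $\alpha^*(\lambda)$ for superlinear a priori error bounds. Below it, the two-step Newton method converges cubically if its first derivative update is delayed by an explicit number of steps. Above it, either a zero need not exist, or no deterministic method has a superlinear worst-case error bound in $C[0,1]$. For $\beta\gamma_0<3-2\sqrt2$ we determine the worst-case number of evaluations in $C[0,1]$ up to an additive constant independent of $\gamma$ and of the accuracy. The delayed method attains this number among methods with the same evaluation pattern. On the edge $\alpha=\alpha^*(\lambda)$, $\lambda<1-1/\sqrt2$, the best linear rate depends on the space. If $q$ is the rate of the chord method, the best rate is $q$ in $C[0,1]$ and $q^{1+1/(2p)}$ in $L^p[0,1]$, $2\le p<\infty$.

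## 1. INTRODUCTION

Throughout, $X$ and $Y$ are real Banach spaces, and $U(x,r)$, $\overline U(x,r)$ are open and closed balls. Fix $\beta>0$ and $0<\gamma_0\le\gamma$. We study the equation
$$F(x)=0,\tag{1.1}$$
where $F:U(x_0,1/\gamma_0)\to Y$ is of class $C^2$, $F'(x_0)$ is invertible, and

**(H1)** $\|F'(x_0)^{-1}F(x_0)\|\le\beta$;

**(H2)** $\|F'(x_0)^{-1}F''(x)\|\le 2\gamma(1-\gamma\|x-x_0\|)^{-3}$ on $U(x_0,1/\gamma)$;

**(H3)** $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le(1-\gamma_0\|x-x_0\|)^{-2}-1$ on $U(x_0,1/\gamma_0)$.

Let $m\ge1$, let $J$ be a multiple of $m$, and put $i(k)=m\lfloor k/m\rfloor$. The *$m$-step Newton method with delay $J$* is
$$z_0=x_0,\qquad z_{k+1}=z_k-A_k^{-1}F(z_k),\qquad A_k=\begin{cases}F'(z_0),&k<J,\\ F'(z_{i(k)}),&k\ge J.\end{cases}\tag{1.2}$$
The choice $m=2$, $J=0$ gives the two-step Newton method [10]. The choice $J=\infty$ gives the chord method.

Smale's $\alpha$-theory [9] was extended to operators satisfying (H2) by Wang and Han, with the criterion $\alpha=\beta\gamma\le3-2\sqrt2$ (see [11]). For the two-step method, Ling and Liang [6] prove convergence under this criterion, and an explicit cubic estimate when $\alpha<3-\sqrt[3]2-\sqrt[3]4$. Lipschitz-type hypotheses are treated in [7]. Our starting point is [1], where (H3) is used to enlarge the admissible range of $\alpha$ as a function of $\lambda=\gamma_0/\gamma$.

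All these criteria are sufficient conditions for one method. We ask how far (H1)–(H3) can take *any* method. Put $\lambda_c=1-1/\sqrt2$ and
$$\alpha^*(\lambda)=\begin{cases}\dfrac{1-2\lambda}{1-\lambda},&0<\lambda\le\lambda_c,\\[2mm] \dfrac{3-2\sqrt2}{\lambda},&\lambda_c\le\lambda\le1.\end{cases}\tag{1.3}$$
When $\beta\gamma_0\le3-2\sqrt2$, let $t^*$ be the least positive fixed point of $g(t)=\beta+\gamma_0t^2/(1-\gamma_0t)$, and let $q=g'(t^*)$. Our results are as follows. Every lower bound concerns the worst-case error of deterministic methods.

1. For $\alpha<\alpha^*(\lambda)$, method (1.2) with an explicit delay has order at least $m+1$ in every Banach space (Theorem 3.3). No larger threshold is possible for any method in $C[0,1]$ (Corollary 4.5).
2. For $\beta\gamma_0<3-2\sqrt2$, this method is optimal in $C[0,1]$ for its evaluation pattern, up to a number of evaluations depending only on $\beta\gamma_0$ and $m$ (Theorem 4.3).
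3. For $\beta\gamma_0\le3-2\sqrt2$, the optimal cost in $C[0,1]$ divided by the cost of the chord method tends to $0$ if $\gamma t^*<1$, and to $1$ if $\gamma t^*\ge1$, as the error tolerance tends to zero (Corollary 4.5).
4. For $\gamma t^*=1$ and $q<1$, the optimal rate in $L^p[0,1]$, $2\le p<\infty$, is exactly $q^{1+1/(2p)}$ (Theorem 4.4).

The closest lower bound we know is that of Jang and Ryu [5]. They show that derivatives do not accelerate Picard iteration for smooth contractions of a high-dimensional Euclidean space. In their examples the distance to the solution grows with the number of steps. Here the solution lies in a fixed ball, both derivative bounds depend on position, and result 4 shows that the answer can be different.

We borrow resisting oracles from Nemirovsky and Yudin [8], and chains of functions that are flat near zero from [3, 5]. Doubly logarithmic lower bounds for second-order optimization appear in [2]. Lower bounds for Gauss–Newton-type methods under a global Lipschitz condition appear in [12]. The new ingredients are to switch on each link of a chain in its own shell near the sphere of radius $t^*$, and to match this by an extrapolation method.

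Section 2 treats scalar sequences. Section 3 contains the convergence theorems and Section 4 the lower bounds. Numerical comparisons are in Section 5.

## 2. MAJORIZING SEQUENCES

Replace $F$ by $x\mapsto\gamma_0F'(x_0)^{-1}F(x_0+x/\gamma_0)$. From now on, therefore,
$$x_0=0,\qquad Y=X,\qquad F'(0)=I,\qquad\gamma_0=1,\qquad1/\gamma=\lambda,\qquad\beta=\alpha\lambda .$$
Define
$$g(t)=\beta+\frac{t^2}{1-t},\qquad f_0(t)=g(t)-t,\qquad K(t)=\frac{2\lambda^2}{(\lambda-t)^3}.$$
In terms of $G=I-F$, the hypotheses read
$$\|G(0)\|\le\beta,\qquad\|G'(x)\|\le g'(\|x\|)\ \ (\|x\|<1),\qquad\|G''(x)\|\le K(\|x\|)\ \ (\|x\|<\lambda).\tag{2.1}$$
The function $g$ itself satisfies (2.1) on $(-1,1)$. Indeed, its Taylor coefficients are nonnegative and $2\le g''\le K$ on $[0,\lambda)$.

Unless stated otherwise, we assume $\beta\le3-2\sqrt2$. Put
$$w=\max\{\lambda-t^*,0\},\qquad\sigma=w^3/\lambda^2 .$$
Then $w^3\le\sigma\le\min\{1,\,w^3/t^{*2}\}$, and $\sigma=2/K(t^*)$ when $w>0$. The letters $c,C$ denote positive constants that may depend on $\beta$ and $m$, but not on $\gamma$, the accuracy or the number of steps.

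**LEMMA 2.1.** (a) We have $t^*\le\lambda_c$ and $q\le1$, with equality exactly when $\beta=3-2\sqrt2$.

(b) The inequality $\alpha<\alpha^*(\lambda)$ holds if and only if $\beta<3-2\sqrt2$ and $t^*<\lambda$. For $\lambda\le\lambda_c$, the equality $\alpha=\alpha^*(\lambda)$ means $t^*=\lambda$.

(c) If $0<d\le t^*/2$ and $t^*-d\le s<\lambda$, then $K(s)\ge t^{*2}/(2(w+d)^3)$.

*Proof.* The function $t(1-2t)/(1-t)$ increases from $0$ to $3-2\sqrt2$ on $[0,\lambda_c]$ and equals $\beta$ at $t^*$. Also $g'(\lambda_c)=1$. This gives (a) and (b). For (c), use $\lambda>t^*/2$ and $\lambda-s\le w+d$. ∎

Let $\tau_0=0$, $\tau_{n+1}=g(\tau_n)$ and $u_n=t^*-\tau_n$. Then
$$u_{n+1}=h(u_n),\qquad\text{where } h(y)=g(t^*)-g(t^*-y).$$

**LEMMA 2.2.** If $q<1$, then $cq^n\le u_n\le t^*q^n$. If $q=1$, then $c/n\le u_n\le1/(2\sqrt2\,n)$ for $n\ge1$.

*Proof.* On $(0,t^*]$ we have $h>0$ and
$$qy-Cy^2\le h(y)\le qy.\tag{2.2}$$
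For $q<1$ this gives the upper bound. It also shows that the product of the ratios $u_{n+1}/(qu_n)$ has a positive limit.

For $q=1$ we have $f_0(t)=2(t^*-t)^2/(1-t)$, and hence
$$\frac1{h(y)}=\frac1y+\frac{2\sqrt2}{1-\sqrt2\,y}.\tag{2.3}$$
Summing (2.3) gives both bounds. ∎

The lower bounds will use a perturbation of this recursion.

**LEMMA 2.3.** Let $A>0$. There are $Y_0\in(0,t^*/2]$ and $C_1>0$, depending only on $\beta$ and $A$, with the following property. Suppose that, as long as $Y_j>0$,
$$h(Y_j)-A(w+Y_j)^3\le Y_{j+1}\le h(Y_j).\tag{2.4}$$

(a) If $q<1$, then $\frac12Y_0q^j\le Y_j\le Y_0q^j$ whenever $q^j\ge C_1w^3$.

(b) If $q=1$ and $w=0$, then $Y_j\ge\big(2\sqrt2\,j+C_1\log(j+2)\big)^{-1}$ for all $j$.

*Proof.* (a) By (2.2), $Y_j\le Y_0q^j$ and $Y_{j+1}\ge qY_j-C(Y_0^2q^{2j}+w^3)$. Divide by $q^{j+1}$ and sum. As long as the preceding terms are positive, we get
$$q^{-j}Y_j\ge Y_0-C'Y_0^2-C'w^3q^{-j}.$$
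Choose $Y_0\le1/(4C')$ and $C_1=4C'/Y_0$. The claim follows by induction.

(b) For small $Y_0$ we have $Y_j/2\le Y_{j+1}\le Y_j$. Then (2.3) gives
$$2\sqrt2\le Y_{j+1}^{-1}-Y_j^{-1}\le2\sqrt2+CY_j.$$
The left inequality yields $Y_j\le C/(j+1)$. Now sum the right one. ∎

## 3. SEMILOCAL CONVERGENCE

We first say which methods are compared. A *method with $n$ evaluations* chooses points $z_0,\dots,z_{n-1}\in U(0,1)$ and then an output $z_n$. Each choice is an arbitrary function of the earlier answers. The method knows the norm and the parameters, and has unlimited memory and computing power. We consider two kinds of answers.

- With *pattern $m$*, evaluation $k$ returns $F(z_k)$, and also $F'(z_k)$ when $m$ divides $k$.
- A *local* evaluation returns the germ of $F$ at $z_k$, and hence all derivatives that exist there.

Let $N_m(\varepsilon)$ and $N_{\rm loc}(\varepsilon)$ be the least $n$ for which some method guarantees $\|z_n-x^*\|\le\varepsilon$ for every $F$ on $X$ satisfying (2.1). Here $x^*$ is the zero given by the next lemma. Let $N_0(\varepsilon)$ be the least $n$ with $u_n\le\varepsilon$. The lemma shows that $N_{\rm loc}\le N_m\le N_0$.

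Part (a) below is the classical majorant argument (cf. [11]). Part (b) describes the classical Newton homotopy.

**LEMMA 3.1.** (a) $F$ has exactly one zero $x^*$ in $\overline U(0,t^*)$. The chord iterates satisfy $\|z_n-x^*\|\le u_n$.

(b) For $0\le t\le t^*$, the operator $F_t=F-\beta^{-1}f_0(t)F(0)$ has a zero $x(t)$ such that $t\mapsto x(t)$ is 1-Lipschitz, $x(0)=0$ and $x(t^*)=x^*$.

*Proof.* (a) If $\|z\|\le s$ and $\|z'-z\|\le s'-s$ with $s'<1$, integration along the segment gives
$$\|G(z')-G(z)\|\le g(s')-g(s).$$
By induction, the iterates $z_{n+1}=G(z_n)$ satisfy $\|z_{n+1}-z_n\|\le\tau_{n+1}-\tau_n$. They therefore converge to a zero in $\overline U(0,t^*)$. The same inequality gives $\|x-z_n\|\le t^*-\tau_n$ for every zero $x$ in that ball.

(b) Let $t<t^*$ and $\|x\|\le t$. Since $0\le f_0(t)\le\beta$,
$$\|x-F_t(x)\|\le(g(t)-\beta)+(\beta-f_0(t))=t.$$
Thus $I-F_t$ is a contraction of $\overline U(0,t)$. Let $x(t)$ be its fixed point. The operator $F$ is injective on $U(0,t^*)$, so the implicit function theorem applies to this curve and gives
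$$\|x'(t)\|\le\frac{|f_0'(t)|}{1-g'(t)}=1 .$$
The limit of $x(t)$ as $t\to t^*$ is $x^*$, by (a). ∎

A *cycle* from $z$ consists of $m$ Newton steps with the derivative frozen at $z$. The following local estimate is standard.

**LEMMA 3.2.** Suppose that $H(x^\circ)=0$, and that $\|H'(x)^{-1}\|\le L_1$ and $\|H''(x)\|\le L_2$ on $\overline U(x^\circ,r)$. Put $M=\frac32L_1L_2$. If $\|z-x^\circ\|\le\min\{r,1/(2M)\}$, then the cycle from $z$ stays in this ball, and its endpoint $z^+$ satisfies
$$M\|z^+-x^\circ\|\le(M\|z-x^\circ\|)^{m+1}.$$

*Proof.* We have
$$y-H'(z)^{-1}H(y)-x^\circ=H'(z)^{-1}\int_0^1\big[H'(z)-H'(x^\circ+s(y-x^\circ))\big](y-x^\circ)\,ds .$$
If $\|y-x^\circ\|\le\|z-x^\circ\|$, this has norm at most $M\|z-x^\circ\|\,\|y-x^\circ\|$. Apply this $m$ times. ∎

For $q<1$ and $0<\varepsilon\le1$ define
$$\Phi_m(\varepsilon)=\frac{\log(1/\max\{\varepsilon,\sigma\})}{\log(1/q)}+m\log_{m+1}\log\Big(e+\frac\sigma\varepsilon\Big).\tag{3.1}$$

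**THEOREM 3.3.** Let $\alpha<\alpha^*(\lambda)$. Put
$$R_0=\min\{\lambda,\lambda_c\},\qquad r=\frac{R_0-t^*}2,\qquad M=\frac{3K(t^*+r)}{2(1-g'(t^*+r))}.$$
Let $J$ be the least multiple of $m$ with $u_J\le1/(2M)$. Then, in every Banach space, method (1.2) is well defined and converges to $x^*$. For $k=J+lm$, $l\ge0$,
$$\|z_{k+m}-x^*\|\le M^m\|z_k-x^*\|^{m+1},\qquad\|z_k-x^*\|\le\sigma\,2^{-(m+1)^l}.\tag{3.2}$$
Accuracy $\varepsilon$ is reached within $\Phi_m(\varepsilon)+C$ evaluations.

*Proof.* By Lemma 2.1, $r>0$. We claim that $1/(2M)\le r$. If $R_0=\lambda$, this follows from $K(t^*+r)=2\lambda^2/r^3\ge2/r$. If $R_0=\lambda_c$, it follows from $K\ge2$ and $1-g'(\lambda_c-r)\le g''(\lambda_c)r=4\sqrt2\,r$.

Next, $K(t^*)\le K(t^*+r)\le8K(t^*)$ and $g'(t^*+r)\le g'((t^*+\lambda_c)/2)<1$. Hence
$$3/\sigma\le M\le C/\sigma .$$
Lemma 3.1 gives $\|z_J-x^*\|\le1/(2M)$. Lemma 3.2 on $\overline U(x^*,r)$ then gives (3.2).

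By Lemma 2.2, $J\le\log(1/\sigma)/\log(1/q)+C$. If $\varepsilon\ge\sigma$, the accuracy is reached during the chord steps, within the stated number by the same lemma. If $\varepsilon<\sigma$, use (3.2). ∎

**REMARK 3.4.** (a) The proof uses (H2) and (H3) only on $U(0,R_0)$, which is the ball on which [1] assumes them.

(b) If $\lambda\le1/9$ and $\alpha<\alpha^*(\lambda)$, and (H3) holds on $U(0,1/8)$, the undelayed method also converges. The ball $\overline U(x^*,t^*-\beta)$ contains $z_1$. It lies in $U(0,1/8)$, because $2t^*-\beta=t^*/(1-t^*)$. There $\|G'\|\le15/49$. By the identity in Lemma 3.2, each later step multiplies the error by at most $2\cdot15/(49-15)<1$. Eventually that lemma applies and gives order $m+1$.

We next treat $q=1$, where the zero may be singular.

**THEOREM 3.5.** If $q=1$ and $t^*<\lambda$, then in every Banach space
$$N_m(\varepsilon)\le m\lceil12K(t^*)\log(1/\varepsilon)\rceil\qquad(0<\varepsilon<1).$$

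*Proof.* Write $K_*=K(t^*)$, $d_i=t^*(1-1/(12K_*))^i$ and $t_i=t^*-d_i$. Since $g''\ge2$, on $\overline U(x(t_i),d_i/2)$ we have $\|F'(x)^{-1}\|\le1/d_i$ and $\|F''(x)\|\le K_*$. So one cycle for $F_{t_i}$ at least halves any error not exceeding $d_i/(3K_*)$.

Start from $\hat x_0=0$, and suppose that $\|\hat x_i-x(t_i)\|\le d_i/(6K_*)$. Then
$$\|\hat x_i-x(t_{i+1})\|\le \frac{d_i}{4K_*}\le \frac{d_{i+1}}{3K_*}.$$
One cycle for $F_{t_{i+1}}$ therefore gives $\hat x_{i+1}$ satisfying the same hypothesis. Finally,
$$\|\hat x_i-x^*\|\le2d_i\le e^{-i/(12K_*)}.\qquad∎$$

On the edge $t^*=\lambda$, the bound $K$ is infinite at the radius where the zero may lie. Uniform convexity still allows a gain over the chord method. If $x^*$ is far from the sphere, Newton cycles can start early. If it is close to the sphere, the curve $x(t)$ is nearly straight and can be extrapolated.

**THEOREM 3.6.** Let $2\le p<\infty$, and suppose that for some $c_X>0$
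$$\|a+b\|\le2-c_X\|a-b\|^p\qquad\text{whenever }\|a\|,\|b\|\le1.\tag{3.3}$$
If $q<1$ and $t^*\le\lambda$, then, uniformly in $\lambda$,
$$N_m(\varepsilon)\le\Big(\frac{2p}{2p+1}+o(1)\Big)\frac{\log(1/\varepsilon)}{\log(1/q)}\qquad(\varepsilon\to0).$$

*Proof.* Increasing $\gamma$ weakens (H2), so we may take $\lambda=t^*$. Constants may now depend on $p$ and $c_X$. Put
$$\nu=\frac1{2p+1},\qquad u=t^*-\|x^*\|,\qquad v=\max\{u,\varepsilon^{1/3}\}.$$
The method does not know $u$ or $v$. On $B=\overline U(0,t^*)$ the map $G$ is a $q$-contraction into $B$. Hence
$$(1-q)\|z-x^*\|\le\|F(z)\|\le2\|z-x^*\|\qquad(z\in B).\tag{3.4}$$

*Extrapolation.* Let $t^*/2\le s<t\le t^*$. The vectors $a=x(s)/s$ and $b=(x(t)-x(s))/(t-s)$ lie in the unit ball. By Lemma 3.1(b) and (3.3),
$$t-u\le\|x(t)\|=\|(t-s)(a+b)+(2s-t)a\|\le t-c_X(t-s)\|a-b\|^p.$$
Since $x(t)-ta=(t-s)(b-a)$, this gives
$$\|x(t)-(t/s)x(s)\|\le C(t-s)^{1-1/p}u^{1/p}.\tag{3.5}$$

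*A local solver.* Let $\mathcal P(t,z)$ be the result of $\lceil\log_2\log_2(1/\varepsilon)\rceil$ cycles for $F_t$ from $z$. If a point outside $B$ occurs, set $\mathcal P(t,z)=0$ instead.

Suppose that $\|x(t)\|\le t^*-d$ with $d>0$. On $\overline U(x(t),d/2)$, Lemma 3.2 applies with $L_1=1/(1-q)$ and $L_2=16/d^3$. With $c_0=(1-q)/48$ it yields
$$\|z-x(t)\|\le c_0d^3\ \Longrightarrow\ \|\mathcal P(t,z)-x(t)\|\le\varepsilon.\tag{3.6}$$

*Phase 1.* Fix an integer $L\ge1$. Put $\theta=\varepsilon^{1/L}$, $d_i=\theta^it^*/2$ and $t_i=t^*-d_i$. A bounded number of chord steps for $F_{t_0}$, followed by $\mathcal P$, gives $\hat x_0$ within $\varepsilon$ of $x(t_0)$. Set
$$\hat x_{i+1}=\mathcal P\big(t_{i+1},(t_{i+1}/t_i)\hat x_i\big)\qquad(0\le i<L).$$
Retract the points $(t^*/t_i)\hat x_i$, $0\le i\le L$, radially into $B$. Among the resulting points, let $z$ have the least residual.

Call $i$ *good* if $\|\hat x_i-x(t_i)\|\le\varepsilon$. For $i\le L$ we have $d_i\ge\varepsilon t^*/2$ and $v\ge\varepsilon$. So we can fix $C_2$ such that
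$$E_i:=C_2d_i^{1-1/p}v^{1/p}\ \ge\ Cd_i^{1-1/p}u^{1/p}+2\varepsilon,$$
where $C$ is the constant in (3.5). For good $i$ it follows that
$$\|x(t)-(t/t_i)\hat x_i\|\le E_i\qquad(t_i\le t\le t^*).$$

Let $i$ be the first index with $E_i>c_0d_{i+1}^3$. Then $i\le L$, because $E_L\ge2\varepsilon$. By (3.6), the indices $0,\dots,i$ are all good. The inequality defining $i$ gives
$$d_i^{(2p+1)/p}\le C\theta^{-3}v^{1/p}.$$
Hence $d_i\le C\theta^{-2}v^\nu$, and so $E_i\le C\theta^{-2}v^{3\nu}$. Radial retraction at most doubles the distance to a point of $B$. By (3.4),
$$\|z-x^*\|\le C\theta^{-2}v^{3\nu}.$$

*Phase 2.* From $z$ take
$$n=\Big\lceil\Big(1-\nu+\frac3L\Big)\frac{\log(1/\varepsilon)}{\log(1/q)}\Big\rceil$$
chord steps, and call the result $z'$. Since $\varepsilon\le v^3$,
$$\|z'-x^*\|\le C\theta\,v^{3\nu}\varepsilon^{1-\nu}\le C\theta v^3.$$
For small $\varepsilon$ this is at most $c_0v^3$.

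*Phase 3.* Output whichever of $z'$ and $\mathcal P(t^*,z')$ has the smaller residual. If $v=\varepsilon^{1/3}$, the first point is within $\varepsilon$ of $x^*$. If $v=u$, the second is, by (3.6) with $d=u$. By (3.4), the output has error at most $2\varepsilon/(1-q)$.

The total cost is $n+O(L\log\log(1/\varepsilon))$. This includes at most $m$ idle evaluations before each call of $\mathcal P$, to fit the pattern. Rescale $\varepsilon$ by a constant and let $L$ be arbitrarily large. ∎

## 4. OPTIMALITY

Give $\mathbb R^{n+1}$ the $p$-norm and coordinates $\xi_0,\dots,\xi_n$. A map $\Gamma=(\Gamma_0,\dots,\Gamma_n)$ on its open unit ball is a *chain*, for a given kind of evaluation, if:

- $\Gamma$ satisfies (2.1);
- each $\Gamma_j$ depends only on $\xi_0,\dots,\xi_j$;
- for $k<j$, evaluation number $k$ of $\Gamma_j$ returns zero at every point with $\xi_k=\dots=\xi_n=0$.

For local evaluations, the last condition holds if each $\Gamma_{j+1}$ vanishes near the hyperplane $\xi_j=0$. We write $\xi^*$ for the fixed point of $\Gamma$ given by Lemma 3.1.

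**LEMMA 4.1.** Let $X=C[0,1]$ if $p=\infty$, and $X=L^p[0,1]$ or $\ell_p$ if $2\le p<\infty$. Let $\Gamma$ be a chain. Then every method with $n$ evaluations has error at least $|\xi_n^*|$ for some $F$ on $X$ satisfying (2.1).

*Proof.* Fix disjoint intervals $S_0,\dots,S_n$ (disjoint infinite sets of indices for $\ell_p$). Once the method has chosen $z_0,\dots,z_k$, choose a functional $\phi_k$ and a vector $v_k$, both supported in $S_k$, with
$$\|\phi_k\|=\|v_k\|=\phi_k(v_k)=1,\qquad\phi_k(z_0)=\dots=\phi_k(z_k)=0 .$$
In $C[0,1]$, take for $\phi_k$ a combination of $k+2$ point evaluations inside $S_k$, and let $v_k$ interpolate the signs of its coefficients. In the other spaces, use duality. For $k<n$, answer evaluation $k$ according to the operator
$$x\mapsto x-\sum_{j\le k}\Gamma_j(\phi_0(x),\dots,\phi_j(x))\,v_j .$$

At the end put $Px=(\phi_0(x),\dots,\phi_n(x))$ and $V\xi=\sum_j\xi_jv_j$. Disjointness of the supports gives $\|P\|=\|V\|=1$ and $PV=I$. Since $g'$ and $K$ increase, $G=V\circ\Gamma\circ P$ satisfies (2.1).

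The coordinates $k,\dots,n$ of $Pz_k$ vanish. Hence all the answers given are those of $F=I-G$. Its zero is $x^*=V\xi^*$, and
$$\|x^*-z_n\|\ge|\phi_n(x^*-z_n)|=|\xi_n^*|.\qquad∎$$

Fix a function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'(s)$ proportional to $\exp(-1/(s(1-s)))$ on $(0,1)$. All positive powers of $\chi'$ are smooth.

In the maximum norm, (2.1) can be checked one component at a time. For each component it suffices to bound the sum of the absolute values of the first, respectively second, partial derivatives.

**LEMMA 4.2.** There are $A=A(\beta)$ and a sequence $(Y_j)$ as in Lemma 2.3 with the following property. For every $n\ge1$ with $Y_n>0$, there is a chain for local evaluations in the maximum norm with $\xi^*=(t^*,Y_1,\dots,Y_n)$.

*Proof.* Let $\varphi(s)=\chi'(s-1)$, a probability density on $[1,2]$. Put $A=16\|\varphi'\|_{L^1}/t^{*2}$. For $0<Y\le t^*/2$ let $a=t^*-Y$ and $\delta=A(w+Y)^3/2$, and define
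$$\Psi^0(t,y)=g\big(a+\max\{0,\min\{y,\,t-a,\,Y\}\}\big)-g(a),$$
$$\Psi_Y(t,y)=\iint\Psi^0(t-\delta s,\,y-\delta s')\,\varphi(s)\varphi(s')\,ds\,ds' .$$
The function $\Psi^0$ is 1-Lipschitz for the maximum norm. On a half-plane $t\le T$ with $a<T<1$, its Lipschitz constant is at most $g'(T)$. Also $0\le\Psi^0\le h(Y)$, and $\Psi^0(t^*,y)=h(Y)$ for $y\ge Y$. Consequently $\Psi_Y$ is smooth and has the following properties:

1. It vanishes if $y\le\delta$ or $t\le a+\delta$.
2. For $a<t<1$, $|\partial_t\Psi_Y|+|\partial_y\Psi_Y|\le g'(t)$.
3. The absolute values of its second partial derivatives sum to at most $4\|\varphi'\|_{L^1}/\delta=t^{*2}/(2(w+Y)^3)$.
4. For $y\ge Y$, $h(Y)-2\delta\le\Psi_Y(t^*,y)\le h(Y)$.

Take $Y_0$ from Lemma 2.3 and set $\xi_0^*=t^*$. Define recursively
$$\Gamma_0(\xi)=g(\xi_0),\qquad\Gamma_{j+1}(\xi)=\Psi_{Y_j}(\xi_0,\xi_j),\qquad Y_{j+1}=\xi_{j+1}^*=\Psi_{Y_j}(t^*,\xi_j^*).$$
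Clearly $\|\Gamma(0)\|=\beta$. Properties 1 and 2 give the first derivative bound in (2.1). Properties 1 and 3, with Lemma 2.1(c), give the second derivative bound. Property 1 gives the chain condition, and property 4 gives (2.4). ∎

**THEOREM 4.3.** Let $X=C[0,1]$ and $0<\varepsilon\le1$.

(a) If $\beta<3-2\sqrt2$, then for every $\lambda\in(0,1]$
$$|N_m(\varepsilon)-\Phi_m(\varepsilon)|\le C,$$
where $C$ depends only on $\beta$ and $m$. If $\varepsilon\ge\sigma$, the same estimate holds for $N_{\rm loc}$.

(b) If $\beta=3-2\sqrt2$ and $\lambda\le\lambda_c$, then both $N_m(\varepsilon)$ and $N_{\rm loc}(\varepsilon)$ equal
$$\frac1{2\sqrt2\,\varepsilon}+O\Big(\log\frac2\varepsilon\Big).$$

The upper bounds hold in every Banach space.

*Proof.* The upper bounds follow from Theorem 3.3 when $w>0$, and from the chord method when $w=0$.

By Lemmas 4.1 and 4.2, $N_{\rm loc}(\varepsilon)>n$ whenever $n\ge1$ and $Y_n>\varepsilon$. With Lemma 2.3(b), this proves (b). For (a), fix a small $w_0=w_0(\beta,m)$ and distinguish three cases.

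*Case 1: $\varepsilon\ge\sigma$.* Take the largest $n\ge1$ with $q^n\ge\max\{C_1w^3,3\varepsilon/Y_0\}$. Lemma 2.3(a) gives $Y_n>\varepsilon$. Since $w^3\le\varepsilon$, we have $n\ge\Phi_m(\varepsilon)-C$. If there is no such $n$, then $\Phi_m(\varepsilon)\le C$.

*Case 2: $\varepsilon<\sigma$ and $w\ge w_0$.* Take $\Gamma_0=\beta$ and $\Gamma_{j+1}=\xi_j\xi_{i(j)}$. This map satisfies (2.1), because $g'(t)\ge2t$ and $K\ge2$.

Suppose that $j\ge k$ and $\xi_k=\dots=\xi_n=0$. Then $\Gamma_{j+1}(\xi)=0$. If $m$ divides $k$, then also $i(j)\ge k$, so the derivative of $\Gamma_{j+1}$ vanishes as well. Thus $\Gamma$ is a chain for pattern $m$.

Its fixed point satisfies $\xi_{lm}^*=\beta^{(m+1)^l}$. By Lemma 4.1,
$$N_m(\varepsilon)\ge m\log_{m+1}\log(e+1/\varepsilon)-C.$$
This suffices, since $\sigma\le1$ and the first term of (3.1) is now bounded.

*Case 3: $\varepsilon<\sigma$ and $0<w<w_0$.* We join the two constructions. Let $J$ be the largest multiple of $m$ with $q^J\ge C_1w^3$. For small $w_0$ we have $J\ge m$ and $w\le t^*/2$. Put $s=Y_J$. Lemma 2.3(a) gives
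$$cw^3\le s\le Cw^3,\qquad J\ge\frac{\log(1/\sigma)}{\log(1/q)}-C.$$
Keep $\Gamma_0,\dots,\Gamma_J$ from Lemma 4.2. Fix a smooth compactly supported function $b$ with $b(y)=y$ on $[0,1]$. For $j\ge J$ set
$$\Gamma_{j+1}(\xi)=\eta s\,\chi\Big(\frac{\xi_0-t^*+w}{w}\Big)\,b\Big(\frac{\xi_j}s\Big)\,b\Big(\frac{\xi_{i(j)}}s\Big).$$
These components vanish for $\xi_0\le t^*-w$. Their first derivatives are at most $C\eta(1+s/w)\le C\eta$. Their second derivatives are at most
$$C\eta(s^{-1}+w^{-1}+sw^{-2})\le C\eta w^{-3}.$$
Compare these bounds with $g'(t^*/2)$ and with Lemma 2.1(c) for $d=w$. It follows that (2.1) holds for a small constant $\eta\le1/2$. As in Case 2, $\Gamma$ is a chain for pattern $m$.

The numbers $\rho_j=\eta\xi_j^*/s$ satisfy $\rho_J=\eta$ and $\rho_{j+1}=\rho_j\rho_{i(j)}$ for $j\ge J$. Therefore
$$\xi_{J+lm}^*\ge s\,\eta^{(m+1)^l}.$$
If $\varepsilon<s\eta$, take the largest $l$ for which the right side exceeds $\varepsilon$. Then
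$$N_m(\varepsilon)>J+lm\ge\Phi_m(\varepsilon)-C.$$
Otherwise $c\sigma\le\varepsilon<\sigma$, and the claim follows from Case 1 and $N_m(\varepsilon)\ge N_m(\sigma)$. ∎

For $p<\infty$ the components can no longer be treated separately. Switching on a link must be paid for by reducing $\Gamma_0$, and this moves the zero away from the sphere. The loss matches the gain in Theorem 3.6.

**THEOREM 4.4.** Let $2\le p<\infty$, let $X=L^p[0,1]$ or $\ell_p$, and let $\beta<3-2\sqrt2$. Let $N$ denote $N_m$ or $N_{\rm loc}$. As $\varepsilon\to0$:

(a) Uniformly over all $\lambda\ge t^*$ with $\sigma\le\varepsilon$, and in particular for $\lambda=t^*$,
$$N(\varepsilon)=\Big(\frac{2p}{2p+1}+o(1)\Big)\frac{\log(1/\varepsilon)}{\log(1/q)}.$$

(b) For each fixed $\lambda<t^*$,
$$N(\varepsilon)=(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/q)}.$$

*Proof.* For $p\ge2$, Clarkson's inequality [4] states that
$$\Big\|\frac{a+b}2\Big\|^p+\Big\|\frac{a-b}2\Big\|^p\le\frac{\|a\|^p+\|b\|^p}2.$$
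It implies (3.3). The upper bounds therefore follow from Theorem 3.6 and from the chord method.

*Construction.* Fix $0<q_1<q_2<q_3<q$. Constants may now depend on these numbers and on $p$. Choose a smooth function $\psi$ that vanishes near $(-\infty,0]$, equals $q_1$ on $[1,\infty)$, and satisfies $0\le\psi'\le q_2$.

In this proof put $Y_j=Y_0q_1^j$. The number $Y_0\le t^*/2$ and the widths $d_0\ge d_1\ge\dots>0$ will be chosen below, subject to $2d_0\le t^*/2$ and $g'(t^*-2d_0)\ge q_3$. Define
$$\theta_j(t)=\chi\Big(\frac{t-t^*+2d_j}{d_j}\Big),\qquad\mu(t)^p=\sum_{j<n}\big(Y_j\theta_j'(t)\big)^p,\qquad\kappa(t)=D\int_{-\infty}^t\mu(s)^p\,ds,$$
where $D=(q_3-q_2)^{1-p}$. Let
$$\Gamma_0(\xi)=g(\xi_0)-\kappa(\xi_0),\qquad\Gamma_{j+1}(\xi)=Y_j\,\theta_j(\xi_0)\,\psi(\xi_j/Y_j).$$
Each $\Gamma_{j+1}$ vanishes near $\xi_j=0$. Note that $\Gamma_1=Y_1\theta_0(\xi_0)$. For $\xi_0\le t^*-2d_0$ we have $\Gamma=(g(\xi_0),0,\dots,0)$, so (2.1) holds there.

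We shall arrange that
$$D\sup\mu^p\le q_3,\qquad\sup\kappa\le(1-q)d_n.\tag{4.1}$$
For this purpose, note that
$$\sup\mu^p\le C\sum_j(Y_j/d_j)^p,\qquad\sup\kappa\le C\sum_jY_j^pd_j^{1-p}.\tag{4.2}$$

*First derivative.* Let $\xi_0>t^*-2d_0$ and $\omega=g'(\xi_0)\ge q_3$. Apply $\Gamma'(\xi)$ to a vector $(\tau,y)\in\mathbb R\times\mathbb R^n$. The components $1,\dots,n$ of the image have norm at most $\mu|\tau|+q_2\|y\|$. Convexity, with weights $1-q_2/q_3$ and $q_2/q_3$, gives
$$(\mu|\tau|+q_2\|y\|)^p\le Dq_3^{p-1}\mu^p|\tau|^p+q_3^p\|y\|^p.$$
By (4.1), component $0$ contributes
$$(\omega-D\mu^p)^p|\tau|^p\le(\omega^p-D\omega^{p-1}\mu^p)|\tau|^p.$$
Adding the two inequalities gives $\|\Gamma'(\xi)\|\le\omega\le g'(\|\xi\|)$.

*Fixed point.* The equation for component $0$ gives
$$t^*-\xi_0^*\le q(t^*-\xi_0^*)+\sup\kappa.$$
By (4.1), $\xi_0^*\ge t^*-d_n$. Hence $\theta_j(\xi_0^*)=1$ for all $j<n$, and $\xi_n^*=Y_n$.

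*Proof of (b).* Take all $d_j$ equal to a small number $d$ with $t^*-2d\ge\lambda$. The second derivative bound is then only required where $\Gamma=(g(\xi_0),0,\dots,0)$. By (4.2), a fixed small $Y_0$ gives (4.1) for every $n$. Lemma 4.1 yields
$$N_{\rm loc}(\varepsilon)\ge\frac{\log(1/\varepsilon)}{\log(1/q_1)}-O(1).$$
Let $q_1\to q$.

*Proof of (a).* Take
$$Y_0=\varepsilon^{1/(2p+1)},\qquad d_j=\eta Y_j^{1/3},$$
and let $n$ be the largest integer with $Y_n\ge C_3\varepsilon$. We choose $\eta$ small, then $C_3\ge\max\{2,\eta^{-3}\}$ large, and finally $\varepsilon$ small. Since $w^3\le\sigma\le\varepsilon$, we have $w\le d_n$. For small $\varepsilon$ we also have $Y_j\le d_j$ for all $j$, and $\lambda=t^*+w\le1/2$.

Let $\|\xi\|<\lambda$ and $\xi_0>t^*-2d_0$. Let $k<n$ be the largest index with $\xi_0>t^*-2d_k$. Only the terms with $j\le k$ contribute to $\Gamma''(\xi)$, so
$$\|\Gamma''(\xi)\|\le g''(\tfrac12)+C\sum_{j\le k}\Big(\frac1{Y_j}+\frac1{d_j}+\frac{Y_j}{d_j^2}+\frac{Y_j^p}{d_j^{p+1}}\Big)\le\frac{C}{Y_k}.$$
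This $C$ does not depend on $\eta$ or $C_3$. By Lemma 2.1(c),
$$K(\|\xi\|)\ge \frac{t^{*2}}{2(3d_k)^3}=\frac{t^{*2}}{54\,\eta^3Y_k}.$$
A small $\eta$ therefore secures the second derivative bound.

With $\eta$ fixed, (4.2) gives
$$\sup\mu^p\le C_\eta Y_0^{2p/3},\qquad\sup\kappa\le C_\eta Y_0^{(2p+1)/3}=C_\eta\varepsilon^{1/3}.$$
Since $d_n\ge\eta(C_3\varepsilon)^{1/3}$, condition (4.1) holds for large $C_3$ and small $\varepsilon$. Thus $\Gamma$ is a chain with $\xi_n^*>\varepsilon$. By Lemma 4.1,
$$N_{\rm loc}(\varepsilon)>n\ge\frac{2p}{2p+1}\cdot\frac{\log(1/\varepsilon)}{\log(1/q_1)}-O(1).$$
Let $q_1\to q$. ∎

**COROLLARY 4.5.** Let $X=C[0,1]$.

(a) If $\beta\le3-2\sqrt2$, then as $\varepsilon\to0$ the ratio $N_m(\varepsilon)/N_0(\varepsilon)$ tends to $0$ when $t^*<\lambda$, and to $1$ when $t^*\ge\lambda$.

(b) Let $\beta>0$ be arbitrary. Suppose that $\alpha>\alpha^*(\lambda)$, or that $\alpha=\alpha^*(\lambda)$ and $\lambda\le\lambda_c$. If $\beta>3-2\sqrt2$, some operator satisfying (2.1) has no zero. Otherwise every method with $n\ge1$ local evaluations has worst-case error at least $cq^n$ when $q<1$, and at least $c/n$ when $q=1$.

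*Proof.* Part (a) follows from Lemma 2.2 and Theorems 3.5 and 4.3.

For (b), suppose first that $\beta>3-2\sqrt2$. Then $g(t)>t$ on $(-1,1)$, so the operator $F(x)=x-g(x(0))\mathbf 1$ has no zero. Here $x(0)$ is the value of the function $x$ at $0$. In the remaining cases $w=0$ by Lemma 2.1, and Lemmas 2.3, 4.1 and 4.2 apply. ∎

**REMARK 4.6.** The lower bounds for $n$ evaluations also hold in $\mathbb R^d$ with the maximum norm or the $p$-norm once $d\ge(n+2)^2$, since the set $S_k$ needs only $k+2$ coordinates. The difficult operator depends on the method and on $n$, so the bounds concern a priori guarantees. It is of class $C^\infty$. We make no claim for the smaller class of analytic operators.

## 5. NUMERICAL EXAMPLES

Table 1 compares (1.3) with the sufficient bounds printed in [1, Table 1]. The classical bound is $3-2\sqrt2\approx0.1716$ for every $\lambda$.

| $\lambda$ | bound in [1] | $\alpha^*(\lambda)$ |
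|---|---|---|
| 0.01 | 0.3807 | 0.9899 |
| 0.1 | 0.3681 | 0.8889 |
| 0.25 | 0.3447 | 0.6667 |
| $\lambda_c$ | 0.3374 | 0.5858 |
| 0.5 | 0.2668 | 0.3431 |
| 0.9 | 0.1883 | 0.1906 |

TABLE 1. Bounds on $\alpha$. The last column refers to the delayed method. In the first two rows it also applies without delay, by Remark 3.4(b).

The entries $0.1765$ and $0.1754$ printed in [1] for $\lambda=0.99$ and $\lambda=0.999$ exceed $\alpha^*(0.99)\approx0.1733$ and $\alpha^*(0.999)\approx0.1717$. They cannot be valid criteria, because the scalar equation $f_0(t)=0$ then satisfies the hypotheses and has no solution.

**EXAMPLE 5.1.** Let $\gamma_0=1$ and $\beta=3/20$, so that $t^*=1/5$ and $q=9/16$.

For $\gamma=4$ we have $\alpha=0.6$, which is outside the range of [1]. In Theorem 3.3, $r=1/40$ and $M<35900$. Since $t^*q^{18}<7\cdot10^{-6}<1/(2M)$, at most 18 chord steps are needed before the cubic estimate (3.2) holds.

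For $\gamma=5$ we are on the edge $\alpha=\alpha^*(1/5)=3/4$. The best worst-case rate per evaluation is $9/16=0.5625$ in $C[0,1]$ and $(9/16)^{5/4}\approx0.4871$ in $L^2[0,1]$.

For $\gamma>5$ the best rate is $9/16$ in both spaces.

## 6. CONCLUSION

Under (H1)–(H3) in real Banach spaces, $\alpha^*(\lambda)$ is the exact threshold for superlinear a priori error bounds of deterministic methods. Below it, one can keep the initial derivative until the error bound is of order $(1-\gamma t^*)^3/\gamma$, and then run the two-step Newton method. In $C[0,1]$, no method with the same evaluation pattern saves more than a constant number of evaluations, the constant depending only on $\beta\gamma_0$. On the edge $\gamma t^*=1$ with $q<1$, the optimal rate is $q$ in $C[0,1]$ and $q^{1+1/(2p)}$ in $L^p[0,1]$, $2\le p<\infty$. On the remaining boundary arc, $\beta\gamma_0=3-2\sqrt2$ with $\lambda>\lambda_c$, we have proved only the upper bound of Theorem 3.5.
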